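# Faster Kernelized SVM Learning on Non-Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some predictor of norm $R$ has expected hinge loss $\mathcal L^*$, and let $\rho=(\mathcal L^*+\epsilon)/\epsilon$. We learn a kernel classifier with error at most $\mathcal L^*+\epsilon$ in time $\tilde O(\rho R^4/\epsilon)$, improving on the Stochastic Batch Perceptron by a factor of $\rho^2$. In the worst case over $\mathcal L^*$, the runtime falls from $R^4/\epsilon^4$ to $R^4/\epsilon^2$, which we prove optimal up to logarithmic factors. We also prove that the earlier runtime is optimal when the output must have small hinge loss.

## 1 Introduction

Cotter, Shalev-Shwartz and Srebro (2012) studied how many kernel evaluations are needed to find a classifier with generalization error $\mathcal L^*+\epsilon$, given that some unknown predictor of norm $R$ has hinge loss $\mathcal L^*$. Their Stochastic Batch Perceptron (SBP) uses $\tilde O(\rho R^2/\epsilon)$ examples, $\tilde O(\rho^2R^2)$ support vectors and $\tilde O(\rho^3R^4/\epsilon)$ kernel evaluations. They asked whether the last of these is optimal.

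We show that it is not. We obtain the same high-probability guarantee, for the same type of predictor, with $\tilde O(R^2/\epsilon)$ examples, $\tilde O(\rho R^2)$ support vectors and runtime $\tilde O(\rho R^4/\epsilon)$.

The improvement comes from a new generalization bound. For $\lambda$ of order $(\log n)/n$, the ordinary soft-margin Support Vector Machine (SVM) satisfies

$$\mathbb E\,\mathcal L_{0/1}(w)\le \mathcal L(u)+O\!\left(\frac{(1+\|u\|^2)\log n}{n}\right)\qquad\text{for every }u .$$

The leading constant is one and no noise condition is assumed, yet the usual term $\|u\|\sqrt{\mathcal L(u)/n}$ is absent. The bound continues to hold when the SVM optimality conditions are met only to within a constant tolerance, so a simple Perceptron-like method attains it.

We complement this with lower bounds. Up to logarithmic factors, our sample size and support size are optimal for all $\mathcal L^*\le 1/2$. So is our runtime, among methods that maintain the responses of all training points. Among all black-box methods, the runtime is optimal when $\mathcal L^*$ is a constant and when $\mathcal L^*=O(\epsilon)$. A gap remains between these two regimes.

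## 2 Setup and Formulations

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ maps into a separable Hilbert space. We assume $K(x,x)\le1$. If instead $K(x,x)\le r^2$, replace $R$ by $rR$. A kernel evaluation takes unit time.

Write $z=y\Phi(x)$, and $v_z=\langle v,z\rangle$ for the *response* of a vector $v$ on $z$. We use $E$ for expectation over a fresh example, $\hat E$ for the average over an i.i.d. sample $z_1,\dots,z_n$, and $\mathbb E$ for expectation over the sample. The losses are

$$\mathcal L_{0/1}(w)=E\,\mathbf 1[w_z\le0],\qquad \mathcal L(w)=E(1-w_z)_+,\qquad \hat{\mathcal L}(w)=\hat E(1-w_z)_+ .$$

The regularized SVM problem is

$$\min_w\ \tfrac\lambda2\|w\|^2+\hat{\mathcal L}(w).\tag{2.1}$$

Our learning task is that of Cotter et al. There is an unknown $u$ with $\|u\|\le R$ and $\mathcal L(u)\le\mathcal L^*$, where $R\ge1$. The learner sees the labels, evaluates the kernel on pairs of examples, and must output coefficients of a predictor $w=\sum_i\alpha_iz_i$ such that

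$$\mathcal L_{0/1}(w)\le\mathcal L^*+\epsilon.\tag{2.2}$$

We write $\#K$ for the number of kernel evaluations and $\#S$ for the number of nonzero $\alpha_i$. The notation $\tilde O$ hides polylogarithmic factors in $R$, $1/\epsilon$ and the inverse failure probability $1/\delta$.

## 3 A Batch Perceptron with Deletions

Let $\tau\le10^{-3}$ be a small positive absolute constant, fixed in Appendix A. For $n\ge10$ and $\delta\in(0,1)$, set

$$\Lambda=\log\frac n\delta,\qquad \eta=\frac{\tau^3}{\Lambda},\qquad \lambda=\frac1{\eta n}=\frac{\Lambda}{\tau^3n}.\tag{3.1}$$

### 3.1 Stationary Predictors

Call $w$ *stationary* if $w=\eta\sum_is_iz_i$ for some $s\in[0,1]^n$ such that the responses $c_i=\langle w,z_i\rangle$ obey

$$c_i<1-\tau\ \Rightarrow\ s_i=1,\qquad\qquad c_i>1+\tau\ \Rightarrow\ s_i=0.\tag{3.2}$$

With zero tolerance these are the optimality conditions of Problem 2.1, so the exact SVM solution is stationary.

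A stationary predictor can be found as follows. Start from $s=0$ and $c=0$. While some index $i$ violates Equation 3.2:

1. Flip $s_i$ from $0$ to $1$, or from $1$ to $0$.
2. For every $j$, add $\eta y_iy_jK(x_i,x_j)$ to $c_j$ in the first case, and subtract it in the second.

Each iteration takes $n$ kernel evaluations and $O(n)$ other operations.

**Lemma 3.1** (Proof in Appendix A). *For every $u$, this procedure stops after at most $\frac{2n}{\tau}\big(\hat{\mathcal L}(u)+\frac\lambda2\|u\|^2\big)$ iterations.*

### 3.2 Warmup: The Population Problem

Let $\psi$ equal $1$ on $(-\infty,1+2\tau]$, equal $0$ on $[1+3\tau,\infty)$, and be linear in between. Let $w^*$ minimize the differentiable, strongly convex function $\frac\lambda2\|w\|^2+E\int_{w_z}^\infty\psi$, and put $\sigma=\sigma(z)=\psi(w^*_z)$. The gradient vanishes at $w^*$, so

$$\lambda w^*=E[\sigma z].\tag{3.3}$$

Since $(1-u_z)_+\ge\sigma\cdot(1-u_z)$, every $u$ satisfies

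$$E\sigma\le\mathcal L(u)+\lambda\|u\|\|w^*\|.\tag{3.4}$$

Thus $\sigma$ marks examples that we can almost afford to misclassify. We measure any predictor against $\sigma$ by its *gain* and its *harm*,

$$G(w)=E\big[\sigma\mathbf 1[w_z>0]\big],\qquad H(w)=E\big[(1-\sigma)\mathbf 1[w_z\le0]\big].$$

Then

$$\mathcal L_{0/1}(w)=E\sigma-G(w)+H(w),\qquad D(w):=E\big|\mathbf 1[w_z\le0]-\sigma\big|=G(w)+H(w).\tag{3.5}$$

The predictor $w^*$ does no harm, and $\lambda\|w^*\|^2=E[\sigma w^*_z]\le2G(w^*)$. Its gain therefore pays for the last term of Equation 3.4, up to $\lambda\|u\|^2/2$.

### 3.3 Generalization of Stationary Predictors

A stationary predictor may be far from $w^*$ in norm. We will show that it nevertheless gains in the same way. Define

$$A=E[\sigma\,z\otimes z],\qquad h=(A+\lambda I)^{-1}\big(\hat E[\sigma z]-E[\sigma z]\big),\qquad Z=-\langle Ah,w^*\rangle .$$

The sampling noise $\hat E[\sigma z]-E[\sigma z]$ splits as $\lambda h+Ah$. The first part shifts the predictor by $h$, which can have large norm but changes almost every response by at most $\tau$. The second part, $Ah=E[\sigma h_zz]$, is a slight reweighting of the population. Its effect can be charged to the gain, apart from the scalar $Z$.

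Since $\|(A+\lambda I)^{-1}A\|\le1$, this scalar is an average of $n$ i.i.d. centered variables bounded by $2\|w^*\|$.

**Lemma 3.2** (Proof in Appendix A). *Let $\Gamma=E\sigma-\tau\lambda\|w^*\|^2+\lambda$. There is an absolute constant $C_0>0$ such that, with probability at least $1-(\delta/n)^3$, every stationary $w$ satisfies*

$$\mathcal L_{0/1}(w)+\tfrac12D(w)\le\Gamma+C_0Z .$$

Taking expectations removes $Z$.

**Theorem 3.3** (Proof in Appendix B). *Take $\delta=1/2$ in Equation 3.1. Let $w$ be the solution of Problem 2.1, or any other measurable choice of stationary predictor. For every distribution and every $u$,*

$$\mathbb E\,\mathcal L_{0/1}(w)\le\mathcal L(u)+O\!\left(\frac{(1+\|u\|^2)\log n}{n}\right).$$

### 3.4 Learning Runtime

A single run need not achieve this rate with arbitrarily high probability. If $z=\pm1$ with bias $n^{-1/2}$ and $n$ is even, the SVM returns $w=0$ with probability of order $n^{-1/2}$.

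Our full algorithm therefore runs the procedure of Section 3.1 on $J=\lceil20\log(4/\delta)\rceil$ independent samples of size $n$. It returns the predictor making the fewest mistakes on $n$ further examples. A validation set this small would ordinarily bring back a square-root term. The term $D(w)$ in Lemma 3.2 prevents this, because it controls the variance of the comparisons.

**Theorem 3.4** (Main result; proof in Appendix B). *With probability at least $1-\delta$, the returned predictor satisfies*

$$\mathcal L_{0/1}(w)\le\mathcal L^*+O\!\left(\frac{\Lambda\,(R^2+\sqrt\Lambda)}{n}\right),$$

*and every run takes $O(n\mathcal L^*+R^2\Lambda)$ iterations. In particular, for $\epsilon\in(0,1)$, a sample size $n=\tilde O(R^2/\epsilon)$ gives $\mathcal L_{0/1}(w)\le\mathcal L^*+\epsilon$ with*

$$\#K=\tilde O\!\left(\frac{\mathcal L^*+\epsilon}{\epsilon}\cdot\frac{R^4}{\epsilon}\right),\qquad \#S=\tilde O\!\left(\frac{\mathcal L^*+\epsilon}{\epsilon}\cdot R^2\right).$$

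*The total runtime obeys the same bound as $\#K$. The algorithm does not need to know $\mathcal L^*$.*

## 4 Lower Bounds

In this section a learner knows $R$, $\mathcal L^*$ and $\epsilon$, and may choose any finite sample size $n$. It may be randomized, query the kernel adaptively, and use unlimited computation. It *achieves* a guarantee if it meets it with probability at least $1/2$ for every kernel and distribution allowed by Section 2. The quantities $\#K$ and $\#S$ are its worst-case budgets.

We assume throughout this section that $R\ge100$, $\epsilon\le1/200$ and $0\le\mathcal L^*\le1/2$.

### 4.1 Classification Error

**Theorem 4.1** (Proof in Appendix C). *Every learner achieving Equation 2.2 has*

$$n=\Omega\!\left(\frac{R^2}\epsilon\right),\qquad \#S=\Omega(\rho R^2),\qquad \#K=\Omega\!\left(\frac{R^4}{\epsilon}+\rho^2R^4\right).$$

Together with Theorem 3.4, this shows that the number of kernel evaluations required is $\tilde\Theta(R^4/\epsilon^2)$ for constant $\mathcal L^*>0$, and $\tilde\Theta(R^4/\epsilon)$ for $\mathcal L^*=O(\epsilon)$.

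A method that evaluates each support vector against the whole sample, as the SBP and SMO do, makes $\Omega(n\cdot\#S)=\Omega(\rho R^4/\epsilon)$ evaluations. No such method can improve on Theorem 3.4 by more than logarithmic factors, at any noise level in this range.

### 4.2 Hinge Loss

The answer to the question of Cotter et al. changes if the output itself must have small hinge loss.

**Theorem 4.2** (Proof in Appendices C and D). *The number of kernel evaluations required to achieve $\mathcal L(w)\le\mathcal L^*+\epsilon$ is $\Theta(\rho^3R^4/\epsilon)$. The lower bound places no restriction on $\|w\|$.*

### 4.3 Allowing an Unregularized Bias

Suppose that the output may include a bias, while $u$ is as before. A random threshold then gives error at most half the hinge loss, so a constant-factor approximation suffices. This simple approach is optimal.

**Theorem 4.3** (Proof in Appendices C and D). *Let $\mathcal L^*\le1/200$. The number of kernel evaluations required to achieve error $\mathcal L^*+\epsilon$ with a classifier $\operatorname{sign}(\langle w,\Phi(x)\rangle+b)$ is $\tilde\Theta\big(R^4/(\mathcal L^*+\epsilon)\big)$.*

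## 5 Relationship to Other Methods

**Table 1.** Kernel evaluations for Equation 2.2, up to logarithmic factors. The first three rows are from Cotter et al. (2012).

| | Overall | Constant $\mathcal L^*$ | $\mathcal L^*=O(\epsilon)$ |
|---|---|---|---|
| SGD on $\hat{\mathcal L}$ | $\rho R^4/\epsilon^3$ | $R^4/\epsilon^4$ | $R^4/\epsilon^3$ |
| Dual decomposition | $\rho^2R^4/\epsilon^2$ | $R^4/\epsilon^4$ | $R^4/\epsilon^2$ |
| SBP, online Perceptron | $\rho^3R^4/\epsilon$ | $R^4/\epsilon^4$ | $R^4/\epsilon$ |
| **Theorem 3.4** | $\rho R^4/\epsilon$ | $R^4/\epsilon^2$ | $R^4/\epsilon$ |
| **Theorem 4.1 (lower bound)** | $R^4/\epsilon+\rho^2R^4$ | $R^4/\epsilon^2$ | $R^4/\epsilon$ |

### 5.1 Perceptrons and Dual Methods

The procedure of Section 3.1 is dual coordinate ascent with binary variables. It is a variant of the Margin Perceptron with Unlearning of Panagiotakopoulos and Tsampouka (2010). Our contribution is the proof that so coarse a solution, on so small a sample, is enough. The analysis of stochastic dual coordinate ascent by Shalev-Shwartz and Zhang (2013) gives $\tilde O(n+1/(\lambda\epsilon))$ iterations for the hinge loss, in line with the first row of Table 1.

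### 5.2 Randomized Prediction

The closest fast rates we know come from the Gaptron (van der Hoeven, 2020) and its successors (van der Hoeven et al., 2021; Sakaue et al., 2024). These exploit the gap between the 0/1 loss and a surrogate to remove the square-root term from online mistake bounds. They do so by randomizing the predicted label, so they do not produce a predictor $w$ satisfying Equation 2.2. We exploit the same gap, but for the sign of a single linear predictor.

Theorems 4.1 and 4.3 show that the form of the output matters: even a threshold makes the task strictly cheaper. Random thresholds were used to sparsify SVMs by Cotter et al. (2013), and the upper bound in Theorem 4.3 borrows that idea.

### 5.3 Generalization Bounds

The SBP analysis uses the optimistic rates of Srebro et al. (2010), whose square-root term costs a factor of $\rho$ in the sample size. Fast rates for SVMs are known under noise conditions (Blanchard et al., 2008) and in the separable case (Hanneke and Kontorovich, 2026). Nyström methods save computation under spectral decay (Della Vecchia et al., 2021). We assume none of these.

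Lemma A.2 is a standard PAC-Bayesian margin argument (Langford and Shawe-Taylor, 2002; McAllester, 2003). The operator $(A+\lambda I)^{-1}$ is familiar from ridge regression. Our validation step is similar in spirit to the use of disagreement by Bousquet and Zhivotovskiy (2021).

### 5.4 Kernel Query Lower Bounds

For the hinge loss, Cesa-Bianchi et al. (2015) proved that $\Omega(\|u\|^4)$ evaluations are needed to bring the optimization error below a constant, and left larger budgets open. Theorem 4.2 gives the full dependence on $\epsilon$ and $\mathcal L^*$ for the corresponding learning problem. Fernández et al. (2019) proved tight bounds for kernel ridge regression and $k$-means. Both papers hide a block structure in the kernel matrix, as we do. We add a hidden configuration inside each block, which forces classification errors.

## 6 Summary and Discussion

For classification error, the SBP bound can be improved by a factor of $\rho^2$, and the worst-case cost of black-box kernel learning is $\tilde\Theta(R^4/\epsilon^2)$. For hinge loss, the bound $\rho^3R^4/\epsilon$ cannot be improved.

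We have not determined the cost of Equation 2.2 when $\epsilon\ll\mathcal L^*\ll1$. There, our bounds differ by a factor of $\min\{\rho,1/(\mathcal L^*+\epsilon)\}$. By Theorem 4.1, a faster algorithm would have to skip most kernel values between its support vectors and its sample.

## A Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Let $\Psi=\sum_is_i-\|w\|^2/(2\eta)$, which starts at zero. Flipping $s_i$ up changes $\Psi$ by $1-c_i-\eta\|z_i\|^2/2$. Flipping it down changes $\Psi$ by $c_i-1-\eta\|z_i\|^2/2$. Since $\eta\le\tau$, every iteration increases $\Psi$ by at least $\tau/2$.

On the other hand, $s_i\le(1-\langle u,z_i\rangle)_++s_i\langle u,z_i\rangle$. Summing over $i$ gives

$$\Psi\le n\hat{\mathcal L}(u)+\frac{\langle u,w\rangle}\eta-\frac{\|w\|^2}{2\eta}\le n\Big(\hat{\mathcal L}(u)+\frac\lambda2\|u\|^2\Big).\qquad\square$$

In the rest of this appendix, $C,C_1,C_2$ and the constants hidden in $\lesssim$ are absolute and **do not depend on $\tau$**. We use $\Lambda/n=\tau^3\lambda$ and $3/\lambda\le n$. We also use the crude bounds $\|w^*\|\le1/\lambda$, $\|h\|\le2/\lambda$, and $\|w\|\le1/\lambda$ for stationary $w$.

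**Lemma A.1.** *With probability at least $1-e^{-5\Lambda}$,*

$$\max_i|\langle h,z_i\rangle|\le\tau,\qquad |\langle h,w^*\rangle|\le\tau\|w^*\|,\qquad E\,\mathbf 1[|h_z|>\tau]\le n^{-4}.$$

*Proof.* Fix $v$ with $\|v\|\le1$, and let $v'=(A+\lambda I)^{-1}v$. Then $\langle h,v\rangle=(\hat E-E)[\sigma v'_z]$. We have $|\sigma v'_z|\le1/\lambda$ and $E(\sigma v'_z)^2\le\langle v',Av'\rangle\le1/\lambda$. Bernstein's inequality gives

$$\Pr\big(|\langle h,v\rangle|>\tau/2\big)\le2e^{-\lambda n\tau^2/16}=2e^{-\Lambda/(16\tau)}\le e^{-10\Lambda}.$$

This proves the second claim. The third follows by averaging over $v=z$ and applying Markov's inequality.

For the first, replace $z_i$ in the definition of $h$ by an independent copy. The resulting vector is independent of $z_i$, has the law of $h$, and is within $2/(\lambda n)\le\tau/2$ of $h$.

The total failure probability is at most $(1+n^4+n)e^{-10\Lambda}\le e^{-5\Lambda}$. $\square$

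**Lemma A.2.** *Fix a function $g(z)\in[0,1]$, a threshold $t$, and $\gamma>0$. With probability at least $1-2e^{-5\Lambda}$, every vector $v$ satisfies*

$$E\big[g\mathbf 1[v_z\ge t+\gamma]\big]\le2\hat E\big[g\mathbf 1[v_z\ge t]\big]+C\Big(1+\frac{\|v\|^2}{\gamma^2}\Big)\frac\Lambda n,$$

*as well as the same inequality with $E$ and $\hat E$ exchanged.*

*Proof.* Fix an orthonormal basis $(e_k)$. Let $Q_v$ be the law of independent Gaussians $\xi_k$ with means $\langle v,e_k\rangle$ and variance $\gamma^2/(8\Lambda)$. Then $\mathrm{KL}(Q_v\|Q_0)=4\Lambda\|v\|^2/\gamma^2$. Under $Q_v$, the sum $\xi(z)=\sum_k\xi_k\langle e_k,z\rangle$ is Gaussian with mean $v_z$ and variance at most $\gamma^2/(8\Lambda)$.

Let $X=g(z)\mathbf 1[\xi(z)\ge t+\gamma/2]$, and let $X_v(z)$ be its mean under $Q_v$. The Gaussian tail bound gives

$$g\mathbf 1[v_z\ge t+\gamma]-\tfrac1n\ \le\ X_v(z)\ \le\ g\mathbf 1[v_z\ge t]+\tfrac1n .$$

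For fixed $\xi$, since $X\in[0,1]$, we have $Ee^{-X}\le e^{-EX/2}$ and $Ee^X\le e^{2EX}$. So $e^{n(EX/2-\hat EX)}$ and $e^{n(\hat EX-2EX)}$ both have expectation at most one over the sample. By Markov's inequality, with probability at least $1-2e^{-5\Lambda}$ their $Q_0$-averages are both at most $e^{5\Lambda}$.

On this event, the change-of-measure inequality $\int f\,dQ_v\le\mathrm{KL}(Q_v\|Q_0)+\log\int e^f dQ_0$ gives, for all $v$,

$$\max\big\{\tfrac12EX_v-\hat EX_v,\ \hat EX_v-2EX_v\big\}\le\big(4\|v\|^2/\gamma^2+5\big)\Lambda/n .$$

Combining the two displays proves the lemma. $\square$

**Proof of Lemma 3.2.** We use Lemma A.1, and Lemma A.2 for the following triples $(g,t,\gamma)$:

$$(1-\sigma,-\tfrac12,\tfrac14),\qquad(\sigma,\tfrac14,\tfrac14),\qquad(\sigma,2^{k-1},2^{k-1})\ \text{ for }4\le2^k\le n .$$

All of these hold except with probability $(5+2\log_2n)e^{-5\Lambda}\le(\delta/n)^3$. The rest of the argument is deterministic.

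Let $w$ be stationary, write $G=G(w)$ and $H=H(w)$, and put

$$a=w-h,\qquad\Delta=a-w^*,\qquad\kappa=\tau\lambda\big(1+\|\Delta\|^2+\|w^*\|^2\big).$$

Then $\|a\|\le n$, $1/n\le\kappa$, and $(1+\|a\|^2)\Lambda/n\lesssim\kappa$.

*Step 1: an inequality on the sample.* From $\lambda w=\hat E[sz]$, Equation 3.3 and the definition of $h$, we get $\lambda\Delta=\hat E[(s-\sigma)z]+Ah$. Taking the inner product with $\Delta$,

$$\lambda\|\Delta\|^2=\hat E\big[(s-\sigma)(a_z-w^*_z)\big]+\langle Ah,a\rangle+Z.\tag{A.1}$$

At a sample point $|h_z|\le\tau$. Hence $s>0$ implies $a_z\le1+2\tau$, and $s<1$ implies $a_z\ge1-2\tau$. Also, $\sigma<1$ implies $w^*_z\ge1+2\tau$, and $\sigma>0$ implies $w^*_z\le1+3\tau$. Therefore

$$s(1-\sigma)(a_z-w^*_z)\le-s(1-\sigma)(1+2\tau-a_z)\le-\tfrac12(1-\sigma)\mathbf 1[a_z\le\tfrac12],$$

$$\sigma(1-s)(w^*_z-a_z)\le\sigma(1-s)(1+3\tau-a_z)\le5\tau\sigma\mathbf 1[a_z\ge\tfrac12]-\tfrac12\sigma a_z\mathbf 1[a_z\ge2].$$

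The two left-hand sides add up to $(s-\sigma)(a_z-w^*_z)$. Define the nonnegative quantities

$$U=\hat E\big[(1-\sigma)\mathbf 1[a_z\le\tfrac12]\big],\qquad V=\hat E\big[\sigma a_z\mathbf 1[a_z\ge2]\big],\qquad B=\hat E\big[\sigma\mathbf 1[a_z\ge\tfrac12]\big].$$

Equation A.1 now gives

$$M:=\lambda\|\Delta\|^2+\tfrac12U+\tfrac12V\ \le\ 5\tau B+\langle Ah,a\rangle+Z.\tag{A.2}$$

*Step 2: passing to the population.* We apply Lemma A.2 only to $\pm a$, so the norm of $h$ does not enter its error term. Outside a set of population mass $n^{-4}$ we have $|w_z-a_z|\le\tau$. The first triple with $v=-a$, and the second with $v=a$, give

$$H\le E\big[(1-\sigma)\mathbf 1[a_z\le\tfrac14]\big]+n^{-4}\lesssim M+\kappa,\qquad B\lesssim E\big[\sigma\mathbf 1[a_z\ge\tfrac14]\big]+\kappa\lesssim G+\kappa.\tag{A.3}$$

For every real $x$,

$$(x-4)_+\le\sum_{k\ge2}2^k\mathbf 1[x\ge2^k],\qquad\sum_{k\ge2}2^k\mathbf 1[x\ge2^{k-1}]\le4x\mathbf 1[x\ge2].$$

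When $x=a_z$, only terms with $2^k\le\|a\|$ contribute to the first sum. The remaining triples therefore give

$$E\big[\sigma(a_z-4)_+\big]\le8V+\frac{C\Lambda}n\sum_{k:\,4\le2^k\le\|a\|}2^k\big(1+4^{1-k}\|a\|^2\big)\lesssim M+\kappa .$$

Where $|h_z|\le\tau$, we have $(w_z)_+\le5\cdot\mathbf 1[w_z>0]+(a_z-4)_+$. Elsewhere $|w_z|\le n$. Hence

$$E[\sigma(w_z)_+]\lesssim G+M+\kappa.\tag{A.4}$$

*Step 3: positive responses control negative ones.* By Equation 3.3 and Lemma A.1,

$$E[\sigma w_z]=\lambda\langle w^*,w\rangle\ge\lambda\|w^*\|^2-\lambda\|w^*\|(\|\Delta\|+\tau)\ge\tfrac\lambda2\|w^*\|^2-M-\kappa .$$

Since $|w_z|=2(w_z)_+-w_z$, Equation A.4 yields

$$E\big[\sigma|w_z|\big]+\tfrac\lambda2\|w^*\|^2\lesssim G+M+\kappa.\tag{A.5}$$

Substituting this bound on $\lambda\|w^*\|^2$ into the definition of $\kappa$ gives $\kappa\lesssim\tau(\lambda+G+M+\kappa)$. For small enough $\tau$, it follows that

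$$\kappa\lesssim\tau(\lambda+G+M).\tag{A.6}$$

*Step 4: absorbing the noise.* The operator $A$ is positive semidefinite, and $|h_zw_z|\le n^2$ everywhere. So

$$\langle Ah,a\rangle\le\langle Ah,w\rangle=E[\sigma h_zw_z]\le\tau E\big[\sigma|w_z|\big]+n^{-2}.$$

Insert this into Equation A.2, and use Equations A.3, A.5 and A.6. The result is $M\le C\tau(\lambda+G+M)+Z$. If $C\tau\le1/2$, then

$$M\le2C\tau(\lambda+G)+2Z .$$

Finally, $\tau\lambda\|w^*\|^2\le\kappa$, so Equations A.3 and A.6 give

$$2H+\tau\lambda\|w^*\|^2\le C_1\big(M+\tau(\lambda+G)\big)\le C_2\tau(\lambda+G)+2C_1Z .$$

Fix $\tau$ small enough for the preceding steps and for $C_2\tau\le1/2$. Set $C_0=2C_1$. By Equation 3.5,

$$\mathcal L_{0/1}(w)+\tfrac12D(w)=E\sigma-\tfrac12G+\tfrac32H\le\Gamma+C_0Z.\qquad\square$$

## B Proofs of Theorems 3.3 and 3.4

From now on $\tau$ is fixed, and constants may depend on it. Equation 3.4 and the inequality $xy-\tau y^2\le x^2/(4\tau)$ give, for every $u$ and every $c\ge0$,

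$$\Gamma+c\lambda\|w^*\|\le\mathcal L(u)+\lambda\Big(1+\frac{(\|u\|+c)^2}{4\tau}\Big).\tag{B.1}$$

**Proof of Theorem 3.3.** Let $\mathcal E$ be the event of Lemma 3.2. Since $\mathbb EZ=0$ and $|Z|\le n$, we have $\mathbb E[Z\mathbf 1_{\mathcal E}]\le n\Pr(\mathcal E^c)\le n^{-2}$. On $\mathcal E$, apply Lemma 3.2 and Equation B.1 with $c=0$. The complement of $\mathcal E$ adds at most $n^{-3}$ to the expected error. $\square$

**Proof of Theorem 3.4.** Let $w_j$ and $Z_j$ belong to run $j$, and write $D_j=D(w_j)$. The objects $w^*$, $\sigma$ and $\Gamma$ are the same for all runs.

For each run we use Lemma 3.2 and three applications of Bernstein's inequality, each with failure probability $(\delta/n)^3$. As $J\le81/\delta$ and $n\ge10$, these failure probabilities sum to less than $\delta/2$.

*Some run has favorable noise.* Let $\nu$ be the standard deviation of $Z$, and let $\beta=2\|w^*\|/n$. Each $Z_j$ is a sum of $n$ i.i.d. centered terms bounded by $\beta$. We claim that, for a constant $C\ge1$,

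$$Z_j\le C\nu\sqrt\Lambda+C\beta\Lambda\ \text{ for all }j,\qquad Z_k\le-\nu+C\beta\Lambda\ \text{ for some }k.$$

The first statement is Bernstein's inequality. If $\nu\le10\beta$, it implies the second after enlarging $C$. If $\nu>10\beta$, the Berry–Esseen theorem puts the distribution function of $Z/\nu$ within $\beta/\nu<0.1$ of the standard normal one. Then $\Pr(Z\le-\nu)\ge0.05$, and the second statement fails with probability at most $0.95^J\le\delta/4$.

Set $\theta=1/(2C\sqrt\Lambda)\le1/2$ and $x_j=\mathcal L_{0/1}(w_j)-\Gamma-C_0C\beta\Lambda$. Lemma 3.2 gives

$$2\theta x_j+\theta D_j\le C_0\nu\ \text{ for all }j,\qquad x_k+\theta D_k\le-C_0\nu.\tag{B.2}$$

*Validation.* Let $Y_j(z)=\mathbf 1[\langle w_j,z\rangle\le0]-\sigma(z)$. Because $\sigma$ is common to all runs, the algorithm selects an index minimizing the validation average of $Y_j$.

We have $|Y_j|\le1$ and $EY_j^2\le D_j$. By Bernstein's inequality, the validation average differs from $EY_j$ by at most

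$$O\big(\sqrt{D_j\Lambda/n}+\Lambda/n\big)\le\theta D_j+r,\qquad\text{where }r=O(\Lambda^{3/2}/n).$$

The selected index $j$ therefore satisfies

$$x_j-\theta D_j\le x_k+\theta D_k+2r\le2r-C_0\nu .$$

Adding the first inequality of Equation B.2 gives $(1+2\theta)x_j\le2r$, so $x_j\le2r$. Since $\beta\Lambda=O(\lambda\|w^*\|)$, Equation B.1 gives the stated error bound.

*Runtime.* The hinge loss of $u$ lies in $[0,1+R]$. Bernstein's inequality thus gives $\hat{\mathcal L}(u)\le2\mathcal L^*+O(R\Lambda/n)$ in every run. By Lemma 3.1, each run takes at most $T=O(n\mathcal L^*+R^2\Lambda)$ iterations, and so has at most $T$ support vectors. Training and validation each take time $O(JnT)$. For $n=\tilde O(R^2/\epsilon)$ we have $T=\tilde O(\rho R^2)$. $\square$

## C Proofs of the Lower Bounds

In all our constructions, $y$ is a uniform sign independent of $z$, and $\Phi(x)=yz$. The labels carry no information, and a kernel evaluation is equivalent to a query for $\langle z_i,z_j\rangle$.

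### C.1 Hidden Groups

Fix a unit vector $e_0$ and a finite set of *groups*. Each group $g$ has its own plane, orthogonal to $e_0$ and to the other planes. It also has a hidden parameter $\omega_g$, drawn uniformly and independently from $\{1,2,3\}$. For a *type* $t\in\{1,2,3\}$, define in the plane of $g$

$$v_{g,t}=\begin{cases}(-\tfrac35,\tfrac45)&t=\omega_g,\\(1,0)&t\ne\omega_g,\end{cases}\qquad\qquad u_g=(1,2).$$

Then $\|v_{g,t}\|=1$, $\langle u_g,v_{g,t}\rangle=1$ and $\|u_g\|^2=5$.

An example is either *public*, in which case $z$ is a multiple of $e_0$, or *grouped*. A grouped example draws a group $g$ and an independent uniform type $t$, and has $z=\beta_0e_0+\beta_1v_{g,t}$ for fixed $\beta_0$ and $\beta_1>0$. None of these draws depends on $\omega$.

Among grouped examples, each group has probability at most $p\le1/2$. There are $d\ge120$ designated *target* groups, each of probability $q/d$.

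**Lemma C.1.** *Suppose that a learner makes at most $Q\le d/(400qp)$ queries and outputs $w=\sum_i\alpha_iz_i$. With probability at least $0.8$ over $\omega$, the sample and the learner, the pairs $(g,t)$ with $g$ a target and $\langle w,v_{g,t}\rangle\le0$ have total probability at least $q/36$ among grouped examples.*

*Proof.* Fix the learner's random bits. Reveal to it all labels, all public examples, and the types of the grouped examples. Answer a query on two distinct grouped examples by saying whether they share a group.

We also *expose* certain examples, by revealing their group $g$ and its parameter $\omega_g$. After a positive answer, expose both examples. After any answer, expose in turn any example that has now taken part in $k=\lfloor1/(2p)\rfloor\ge1/(4p)$ queries. This transcript determines all requested kernel values. Call a group exposed if one of its examples is.

Consider an unexposed example, and condition on the transcript and on the groups of all other examples. The only constraint on its group is that it differ from the groups of its at most $k$ query partners. This excludes mass at most $kp\le1/2$. So the conditional probability of any group is at most twice its prior probability.

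A target group can first become exposed in two ways.

- A query between two unexposed examples finds both in the same target group. Each such query does so with probability at most $2q\cdot2p$.
- An example is exposed on reaching $k$ queries. This happens at most $2Q/k\le8Qp$ times, and each time the example lies in a target group with probability at most $2q$.

The expected number of exposed targets is thus at most $20Qqp\le d/20$. With probability at least $0.9$, at least $d/2$ targets stay unexposed.

Now condition on the final transcript and on the groups of all examples. The coefficients $\alpha_i$ are then fixed, while the parameters of unexposed groups are still independent and uniform. For such a group, let $A_t$ be the total coefficient on its examples of type $t$, and let $S=A_1+A_2+A_3$. If $\omega_g=t$, the inner products of $w$ with the two vectors of the group are $\beta_1$ times

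$$A_t-\tfrac35(S-A_t)\qquad\text{and}\qquad(S-A_t)-\tfrac35A_t .$$

Summed over $t$, these give $-S/5$ and $7S/5$ respectively. So the six numbers cannot all be positive.

Hence each unexposed target, independently and with probability at least $1/3$, has a type with $\langle w,v_{g,t}\rangle\le0$. By the Chernoff bound, at least $d/12$ targets have one, except with probability $e^{-d/48}<0.1$. Each such pair has probability $q/(3d)$. $\square$

In each application below, the conclusion of Lemma C.1 makes the learner fail. By averaging, it then fails with probability at least $0.8$ for some fixed $\omega$. A successful learner must therefore have $\#K>d/(400qp)$.

### C.2 Proof of Theorem 4.1

*Sample and support size.* Let $\mu=\mathcal L^*+2\epsilon$, $\theta=2\epsilon/\mu$ and $d=\lfloor(R^2-1)/\theta^2\rfloor$. Take orthonormal vectors $e_0,\dots,e_d$. Let $z=e_0$ with probability $1-\mu$, and otherwise let $z$ be uniform on $e_1,\dots,e_d$. The vector $u=e_0+\theta\sum_{j\ge1}e_j$ has norm at most $R$ and hinge loss $\mu(1-\theta)=\mathcal L^*$.

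Any $e_j$ absent from the support is misclassified. Success therefore requires at least $\epsilon d/\mu=\theta d/2=\Omega(\rho R^2)$ of the vectors $e_1,\dots,e_d$ in the support. The sample contains $\mu n$ such examples in expectation, so Markov's inequality forces $n\ge\theta d/(4\mu)=\Omega(R^2/\epsilon)$.

In the next two constructions, $\beta_0=0$, $\beta_1=1$ and $d=\lfloor R^2/10\rfloor$.

*The term $R^4/\epsilon$.* With probability $\mathcal L^*$ the example is public, with $z=0$. Otherwise it is grouped. Take $q=100\epsilon$, and spread the remaining group probability uniformly over $d$ other groups. We may take $p=1/d$.

The vector $u=\sum_gu_g$ has $\|u\|^2=10d\le R^2$ and hinge loss $\mathcal L^*$. Under the conclusion of Lemma C.1,

$$\mathcal L_{0/1}(w)\ge\mathcal L^*+(1-\mathcal L^*)q/36>\mathcal L^*+\epsilon .$$

Hence $\#K>d^2/(400q)=\Omega(R^4/\epsilon)$.

*The term $\rho^2R^4$.* Let $\mu=\mathcal L^*+100\epsilon$. With probability $1-\mu$ the example is public, with $z=e_0$. Otherwise it is grouped. Take $q=100\epsilon/\mu$, and spread the remaining group probability uniformly over $N\ge\max\{n/\epsilon,d/q\}$ other groups. We may take $p=q/d$.

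The vector $u=e_0+\sum_{g\text{ target}}u_g$ has $\|u\|^2=1+5d\le R^2$. Its hinge loss is the total mass of the non-target groups, which is $\mathcal L^*$. The output $w$ is orthogonal to all but at most $n$ of those groups. Under the conclusion of Lemma C.1,

$$\mathcal L_{0/1}(w)\ge\mathcal L^*(1-n/N)+100\epsilon/36>\mathcal L^*+\epsilon .$$

Hence $\#K>d^2/(400q^2)=\Omega(\rho^2R^4)$. $\square$

### C.3 The Lower Bound in Theorem 4.2

If $\mathcal L^*\le200\epsilon$, the claim follows from Theorem 4.1, because $\mathcal L_{0/1}\le\mathcal L$. Otherwise let $\theta=200\epsilon/\mathcal L^*<1$ and $d=\lfloor R^2/(80\theta^2)\rfloor$.

The public examples are $z=e_0/2$, with probability $\mathcal L^*$, and $z=-e_0/2$, with probability $\mathcal L^*/2$. The remaining mass, at least $1/4$, is grouped, with

$$z=\tfrac12\big((1-\theta)e_0+v_{g,t}\big).$$

Take $q=\mathcal L^*$, with $d$ other equally likely groups, and $p=1/d$.

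The vector $u=2e_0+2\theta\sum_gu_g$ has $\|u\|^2=4+40d\theta^2\le R^2$. Its response is $-1$ on $-e_0/2$ and $1$ on every other example, so $\mathcal L(u)=\mathcal L^*$.

Write $\langle w,e_0/2\rangle=1+x$. The public examples contribute

$$\mathcal L^*(-x)_++\tfrac12\mathcal L^*(2+x)_+\ \ge\ \mathcal L^*+\tfrac12\mathcal L^*|x|$$

to $\mathcal L(w)$. If $|x|\ge\theta/10$, this already exceeds $\mathcal L^*+\epsilon$. If $|x|<\theta/10$, every pair with $\langle w,v_{g,t}\rangle\le0$ has hinge loss at least $0.9\theta$. Under the conclusion of Lemma C.1, these pairs add at least $\frac14\cdot\frac{\mathcal L^*}{36}\cdot0.9\theta=1.25\epsilon$.

Hence $\#K>d^2/(400\mathcal L^*)=\Omega(\rho^4R^4/\mathcal L^*)=\Omega(\rho^3R^4/\epsilon)$. $\square$

### C.4 The Lower Bound in Theorem 4.3

Use the construction for the term $R^4/\epsilon$, with no public examples and with $q=100(\mathcal L^*+\epsilon)$. If $w_z\le0$, then $w_z+yb\le0$ for at least one of the two equally likely labels. Under the conclusion of Lemma C.1, the error is therefore at least $q/72>\mathcal L^*+\epsilon$, whatever the bias. Hence $\#K>d^2/(400q)=\Omega(R^4/(\mathcal L^*+\epsilon))$. $\square$

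## D The Upper Bounds in Theorems 4.2 and 4.3

These follow from the standard analysis of projected online gradient descent (Zinkevich, 2003). We include them to show that the lower bounds are tight.

*Hinge loss.* Let $\eta=1/(40\rho)$ and $n=\lceil40R^2/(\eta\epsilon)\rceil$. Start from $w_1=0$. At step $t$, set $s_t=\mathbf 1[\langle w_t,z_t\rangle<1]$, and let $w_{t+1}$ be the projection of $w_t+\eta s_tz_t$ onto the ball of radius $2R$. With $T=\sum_ts_t$ updates, this takes $O(nT)$ kernel evaluations.

Telescoping $\|w_t-v\|^2$ gives, for every $v$ in the ball,

$$\sum_ts_t\langle v-w_t,z_t\rangle\le\frac{2R^2}\eta+\frac{\eta T}2.\tag{D.1}$$

For $v=2u$, the $t$th term on the left is at least $s_t-2(1-\langle u,z_t\rangle)_+$. Therefore

$$\mathbb ET\le4n\mathcal L^*+4R^2/\eta\le4n\rho\epsilon .$$

Next let $v$ minimize $\mathcal L$ over the ball, and let $\bar w$ be the average iterate. By convexity and Equation D.1,

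$$\mathbb E\big[\mathcal L(\bar w)-\mathcal L(v)\big]\le\frac{2R^2}{\eta n}+2\eta\rho\epsilon\le\frac\epsilon{10}.$$

The quantity in brackets is nonnegative. By Markov's inequality, with probability at least $0.8$ we have both $\mathcal L(\bar w)\le\mathcal L^*+\epsilon$ and $T\le40n\rho\epsilon$. Aborting whenever $T$ exceeds this value gives $\#K=O(n^2\rho\epsilon)=O(\rho^3R^4/\epsilon)$. $\square$

*Bias.* Let $\mu=\mathcal L^*+\epsilon$, and run the method above with accuracy $\mu/2$. It uses $O(R^4/\mu)$ evaluations and $O(R^2)$ support vectors. With probability at least $0.8$, it returns $\bar w$ with $\mathcal L(\bar w)\le3\mu/2$.

For $b$ uniform on $[-1,1]$, we have $\Pr_b(\bar w_z+yb\le0)\le\frac12(1-\bar w_z)_+$. So some bias has error at most $3\mu/4$. Thresholds have VC dimension one. By the relative-deviation VC bounds, minimizing the error over $b$ on $\tilde O(1/\mu)$ fresh examples gives error at most $\mu$ with probability at least $0.9$. This takes $\tilde O(R^2/\mu)$ further evaluations. $\square$
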